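\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\NS}{\mathcal{N}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\dv}{\operatorname{div}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{The Sharp Residual--Counterfactual Gap for Planar Navier--Stokes Models: Amplification, Rigidity, and Screening}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
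\maketitle

\begin{abstract}
We determine how far the effect of deleting a term from a fitted two-dimensional Navier--Stokes model can exceed the residual contribution of that term. Let $E=\|u_0\|_{L^2}^2/\nu^2$ be the squared Reynolds number. The classical energy estimate bounds the ratio by $e^{CE}$. We prove a dichotomy for the linearized deletion response that covers polynomial library terms of every order and degree. If the term is a combination of a uniform drift, a rescaling of time, and a term annihilated by incompressibility, the ratio is at most $1+CE$. For every other term, its worst-case value lies between $e^{cE}$ and $e^{CE}$ for large $E$, with absolute constants $c,C>0$. For drag, eddy viscosity, hyperviscosity, and gradient closures, we also treat finite deletion: a term whose coefficient and residual contribution are both below $e^{-cE}$ can change the flow by a fixed amount in unit time. In particular, the exponent in the Ladyzhenskaya--Lions--Prodi stability estimate has the optimal order. The proof combines an unstable scale-periodic vortex with a rigidity theorem, which shows that every term outside the exceptional list excites the instability along some flow converging to the vortex.
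\end{abstract}

\noindent\textbf{Keywords:} PDE discovery $\cdot$ operator deletion $\cdot$ residual screening $\cdot$ Navier--Stokes equations $\cdot$ sharp stability estimates

\section{Introduction}

Sparse discovery methods score a candidate term by its contribution to a residual. The user of the resulting model usually cares about a different quantity, namely the change in the predicted trajectory when the term is removed. Katende~\cite{katende} formalized this distinction. He showed that the two quantities are related, to first order, through the inverse of the linearized equation. His criterion for residual ranking and his certified decision rule take stability constants of this kind as inputs.

This leaves a quantitative question. For a given equation and a given library term, how small must the residual contribution be before the term can safely be discarded? The norm of the inverse linearization does not settle the matter. A library term is a fixed local expression in the solution, and it cannot be aimed at the most sensitive direction as an arbitrary force can.

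We answer the question for the incompressible Navier--Stokes equations in the plane. For a term $\T$, let $G_\T(E)$ be the largest ratio of linearized deletion response to residual contribution among flows with $\|u_0\|_{L^2}^2\le\nu^2E$. The results are as follows.

First, we classify all polynomial terms (Theorem~\ref{thm:main}). If $\T[u]$ agrees on divergence-free fields, up to a gradient, with a linear combination of
\[
\partial_1u,\qquad \partial_2u,\qquad \nu\Delta u-u\cdot\nabla u,
\]
then $G_\T(E)\le 1+CE$. In every other case,
\[
e^{cE}\le G_\T(E)\le e^{CE}\qquad\text{for all large }E .
\]
No intermediate growth occurs.

Second, we pass from the linearized response to complete deletion in the nonlinear equation (Theorem~\ref{thm:finite}). This covers the non-exceptional homogeneous terms that have order at most two or are linear and dissipative.

Third, we deduce that the largest safe screening threshold is $e^{-\Theta(E)}$, and that the best residual-to-error constant depending only on the energy is $e^{\Theta(E)}$ (Corollary~\ref{cor:screen}).

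The exponential upper bound is classical. The contribution is the matching lower bound and the classification of the terms that attain it.

\subsection{Related Work}

Polynomial libraries were applied to Navier--Stokes data in~\cite{rudy}, and to the discovery of ocean closures in~\cite{zanna}. Identifiability of the coefficients is studied in~\cite{scholl,boulle,martinez}. That question concerns what the data determine. Ours concerns what a small coefficient can do.

The $L^2$ stability estimate is due to Ladyzhenskaya~\cite{lady} and to Lions and Prodi~\cite{lionsprodi}. Gronwall factors of this kind enter error estimates for flow solvers and for neural surrogates~\cite{jrb,deryck}. We know of no published lower bound of order $e^{cE}$. The classical instability of a flow with one length scale suggests only $e^{c\sqrt E}$, because such a flow survives for about $\sqrt E$ turnover times. We spread the energy over about $E$ scales and pass the error from each scale to the next. This follows the picture of predictability proposed by Lorenz~\cite{lorenz}.

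The closest mathematical work concerns non-uniqueness. Instability in similarity variables is the mechanism of Jia and \v{S}ver\'ak~\cite{js}. Vishik~\cite{vishik} and Albritton, Bru\'e, and Colombo~\cite{abc} obtained it for forced equations by giving an inviscidly unstable vortex a large amplitude, and we borrow that idea. For the unforced planar equations, large self-similar and discretely self-similar solutions are constructed in~\cite{agkr,glx}, and~\cite{agkr} gives numerical evidence of bifurcation. Non-uniqueness from $BMO^{-1}$ data is proved in~\cite{cp,mny} by a different cascade. An instability alone does not say which operators excite it. That is the subject of Section~\ref{sec:rigidity}.

We also use several established ideas: the long-wave instability of oscillating shear~\cite{ms}, Howard's form of the Rayleigh equation~\cite{howard}, indefinite Lyapunov forms~\cite{dk}, the high-to-low frequency transfer of Bourgain and Pavlovi\'c~\cite{bp}, and the detection of symmetries through poles of multilinear symbols~\cite{zs,sw}.

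\section{Counterfactual Navier--Stokes Models}

We work on $\R^2$ with viscosity $\nu=1$. The $L^2$ norm is $\|\cdot\|$, the $H^j$ norm is $\|\cdot\|_j$, and $\PP$ is the Leray projection. Put $k^\perp=(-k^{(2)},k^{(1)})$ and
\[
B(u,v)=\tfrac12\PP\dv(u\otimes v+v\otimes u),\qquad
\NS(u)=\Delta u-B(u,u),\qquad
L_uh=\partial_th-\Delta h+2B(u,h).
\]

A \emph{library term} $\T[u]$ is an $\R^2$-valued polynomial in $u$ and its spatial derivatives, with real constant coefficients and $\T[0]=0$. A monomial with $d$ factors and a total of $j$ derivatives has \emph{weight} $d+j-1$. A term is \emph{homogeneous} if its monomials share one weight $w$. In that case
\[
\T[\lambda u(\lambda\,\cdot)]=\lambda^{1+w}\T[u](\lambda\,\cdot).
\]

The factual model and the model after deletion are
\begin{equation}\label{eq:models}
\partial_tv=\NS(v)+\alpha\PP\T[v],\qquad \partial_tu=\NS(u),\qquad v(0)=u(0)=u_0,
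\end{equation}
for $0\le t\le1$. The datum $u_0\in H^\infty$ is divergence-free. The deletion score and the residual contribution are
\[
\delta=\sup_{0\le t\le1}\|v-u\|,\qquad \mathcal C=|\alpha|\int_0^1\|\PP\T[v]\|\,dt .
\]
For terms of high order the factual equation may be ill-posed. The first-order response in $\alpha$ is always defined. It is the solution of
\[
L_uh=\PP\T[u],\qquad h(0)=0 .
\]

\begin{defn}[Gap and neutral terms]
The \emph{gap} $G_\T(E)$ is the least $G\ge0$ such that
\[
\sup_{0\le t\le1}\|h\|\le G\int_0^1\|\PP\T[u]\|\,dt
\qquad\text{whenever }\|u_0\|^2\le E .
\]
The term $\T$ is \emph{neutral} if there are real constants $c_0,c_1,c_2$ with
\[
\PP\T[u]=c_0\NS(u)+c_1\partial_1u+c_2\partial_2u
\]
for all divergence-free $u\in H^\infty$. It is \emph{null} if this holds with $c_0=c_1=c_2=0$.
\end{defn}

\begin{prop}[Upper bounds]\label{prop:upper}
There is an absolute constant $C_0$ such that $G_\T(E)\le e^{C_0E}$ for every $\T$. If $\|u_0\|^2\le E$ and $v$ is a classical solution in a Sobolev space of sufficiently high order, then $\delta\le e^{C_0E}\mathcal C$. If $\T$ is neutral, then $G_\T(E)\le1+C_0E$.
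\end{prop}

\begin{proof}
If $L_uh=g$, the inequality $\|h\|_{L^4}^2\le C\|h\|\|\nabla h\|$ gives
\begin{equation}\label{eq:gronwall}
\frac{d}{dt}\|h\|\le 2C_0\|\nabla u\|^2\|h\|+\|g\| .
\end{equation}
The same inequality holds for $v-u$ with $g=\alpha\PP\T[v]$. Since $2\int\|\nabla u\|^2dt\le E$, the first two claims follow.

If $\T$ is neutral, then $g=c_0\partial_tu+c_1\partial_1u+c_2\partial_2u$ satisfies $L_ug=0$. Hence $h=tg$. The enstrophy is non-increasing, so $2t\|\nabla u(t)\|^2\le E$. Applying \eqref{eq:gronwall} to $g$ gives $\|g(s)\|\ge(s/t)^{C_0E}\|g(t)\|$ for $s\le t$. Integration over $s\in[0,t]$ proves the last claim.
\end{proof}

\section{A Scale-Periodic Amplifier}
\label{sec:amplifier}

For $\beta\ge1$, let $\Omega(r,t)$ be the radial solution of the heat equation on $\R^4$ with datum $r^{-2}\cos(\beta\log r)$. For $A>0$, define on $\R^2$
\[
V(x,t)=A\,\Omega(|x|,t)\,x^\perp,\qquad \Lambda=e^{2\pi/\beta}.
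\]
Then $\partial_tV=\Delta V$ and $B(V,V)=0$, so $V$ solves the unforced Navier--Stokes equations. It satisfies
\begin{equation}\label{eq:V}
\Lambda V(\Lambda x,\Lambda^2t)=V(x,t),\qquad
|\nabla^jV(x,t)|\le C_j(|x|+\sqrt t\,)^{-1-j}.
\end{equation}
We choose an angular mode $m$, then $\beta$, and then $A$. These choices do not depend on the library term.

\subsection{The profile}

Set $a(r)=r^{-2}e^{-1/r^2}$. Note that $0<a\le1/e$ and that $a$ tends to zero at $0$ and at $\infty$.

\begin{lemma}[Oscillating profile]\label{lem:profile}
Let $\widetilde\Omega_t(r)=\beta^2t\,\Omega(\beta\sqrt t\,r,t)$ and $\vartheta=\beta\log(\beta\sqrt t)$. Then
\[
\sup_{r,t>0}\big|\widetilde\Omega_t(r)-a(r)\cos(\beta\log r+\vartheta)\big|\le C\beta^{-1/2}.
\]
\end{lemma}

\begin{proof}
By scaling, $\widetilde\Omega_t=\Re\big(e^{i\vartheta}e^{\Delta/\beta^2}|x|^{-2+i\beta}\big)$ on $\R^4$. Choose a smooth $\chi$ supported in $[1/2,2]$ with $\sum_{j\in\mathbb Z}\chi(2^jr)=1$. Put
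\[
g=\chi(|x|)|x|^{-2+i\beta},\qquad
e(\tau)=\big\|e^{\tau\Delta/\beta^2}g-e^{-\tau/|x|^2}g\big\|_{L^\infty}.
\]
Since $|x|^{-2+i\beta}=\sum_j2^{j(2-i\beta)}g(2^jx)$, the error is at most $\sum_j4^je(4^j)$.

The operator $\partial_\tau-\beta^{-2}\Delta$ sends $e^{-\tau/|x|^2}g$ to $O(\beta^{-1}(1+\tau)^2e^{-\tau/4})$. The maximum principle therefore gives $e(\tau)\le C/\beta$.

The Fourier transform $\widehat g$ is bounded, and it is $O(\beta^{-4})$ on $|\xi|\le\beta/4$ by non-stationary phase. Hence
\[
\|e^{\tau\Delta/\beta^2}g\|_{L^\infty}\le C\tau^{-2}(1+\beta^4e^{-\tau/32}),
\]
so $e(\tau)\le C\tau^{-2}$ for $\tau\ge\sqrt\beta$. Use the first bound for $4^j<\sqrt\beta$ and the second for the remaining $j$.
\end{proof}

\subsection{The inviscid spectrum}

For $m\ge2$, let $\mathcal H_m$ be the space of vorticities $\omega=f(r)e^{im\theta}$ in $L^2(\R^2)$. The Euler equation linearized at an angular velocity $\Omega$ has generator
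\[
\EE_\Omega\,\omega=-im\Omega\omega+\frac{im}{r}(2\Omega+r\Omega')'\psi,\qquad \Delta\psi=\omega .
\]
With $s=\log r$, the radial coefficients satisfy $((\partial_s+1)^2-m^2)(\psi/r)=r\omega$. Thus $\omega\mapsto\psi/r$ is an isomorphism from $\mathcal H_m$ onto $H^2(\R,ds)$.

For our profiles, $r(2\Omega+r\Omega')'\to0$ as $s\to\pm\infty$. Hence $\EE_\Omega$ is the sum of a bounded skew-adjoint operator and a compact operator. Off the imaginary axis, its spectrum consists of isolated eigenvalues of finite multiplicity.

\begin{lemma}[Uniform spectral splitting]\label{lem:spectrum}
There are $m\ge2$, $\beta\ge1$, and $\gamma_0>0$ such that, for every $t>0$, the operator $\EE_{\widetilde\Omega_t}$ has no spectrum on $\Re\lambda=\gamma_0$ and has an eigenvalue with $\Re\lambda>\gamma_0$.
\end{lemma}

\begin{proof}
Write $\lambda=-imc$ with $\Im c>0$, and set
\[
\psi=r(\widetilde\Omega_t-c)\xi,\qquad \Theta=(\widetilde\Omega_t-c)^2 .
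\]
The eigenvalue equation becomes $(e^{2s}\Theta\xi_s)_s=(m^2-1)e^{2s}\Theta\xi$. Equivalently,
\begin{equation}\label{eq:howard}
\xi_s=\Theta^{-1}\zeta,\qquad \zeta_s=-2\zeta+(m^2-1)\Theta\xi .
\end{equation}
For constant $\Theta$ the exponents are $-1\pm m$. Eigenfunctions therefore correspond to solutions that decay at both ends. These are also the solutions that lie in $L^2(e^{2s}ds)$.

Testing with $\bar\xi$ gives
\[
\int e^{2s}\Theta\,\big(|\xi_s|^2+(m^2-1)|\xi|^2\big)\,ds=0 .
\]
For large $\beta$ we have $|\widetilde\Omega_t|\le1$, so $\Re(\Theta/c^2)>0$ when $|c|>2$. Every eigenvalue thus has $|c|\le2$.

\emph{The averaged problem.} Replace $\Theta^{\pm1}$ in \eqref{eq:howard} by the means of $(a\cos\vartheta-c)^{\pm2}$ over $\vartheta$. At $c=i\sigma$ these means are $a^2/2-\sigma^2$ and $-1/p_\sigma$, where $p_\sigma=(\sigma^2+a^2)^{3/2}/\sigma$. The averaged system then says that $\xi$ lies in the kernel of the self-adjoint operator on $L^2(e^{2s}ds)$ with quadratic form
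\[
\int e^{2s}\Big(p_\sigma|\xi_s|^2+(m^2-1)\big(\sigma^2-\tfrac12a^2\big)|\xi|^2\Big)ds .
\]
Its essential spectrum lies in $[(m^2-1)\sigma^2,\infty)$, because $a\to0$ at both ends.

Fix $0<\sigma_0<\max a/\sqrt2$. Choose $m$ so large that the form at $\sigma_0$ is negative on some test function. The bottom of the spectrum is continuous in $\sigma$ and is positive at $\sigma=1$. Hence zero is an eigenvalue for some $\sigma_1\in(\sigma_0,1)$.

\emph{Convergence.} Let $\mathcal U=\{|c|<3,\ \Im c>\sigma_1/2\}$. Choose $s_0$ large. By Lemma~\ref{lem:profile}, for large $\beta$ both systems are uniformly close on $|s|\ge s_0$ to the constant system with $\Theta=c^2$.

The contraction argument for exponential dichotomies then gives a unique solution decaying at $+\infty$ with $\xi(s_0)=1$, and a unique solution decaying at $-\infty$ with $\xi(-s_0)=1$. These solutions are holomorphic in $c\in\mathcal U$, and their exponential bounds are uniform. Let $d_{\beta,t}(c)$ be their determinant at $s=0$, and let $d(c)$ be the corresponding determinant for the averaged system.

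Let $\beta\to\infty$ along any sequence of times $t$. The coefficients of \eqref{eq:howard} converge weak-$*$ in $L^\infty$ to their means. The normalized solutions are locally equi-Lipschitz. Each of their locally uniform limits solves the averaged system with the same decay and normalization. Thus $d_{\beta,t}\to d$ pointwise and boundedly, and so locally uniformly on $\mathcal U$.

We have $d(i\sigma_1)=0$ and $d(i)\ne0$. Choose $\sigma_2\in(\sigma_1/2,\sigma_1)$ so that $d$ has no zero with $\Im c=\sigma_2$. By Hurwitz's theorem, the lemma holds for all large $\beta$ with $\gamma_0=m\sigma_2$.
\end{proof}

\subsection{The period map}

Fix an integer $\ell\ge4$. We use the complex spaces of divergence-free fields
\[
Y=L^4,\qquad X=H^\ell\cap\dot H^{-1}\subset Y .
\]
Let $\DD f(x)=\Lambda f(\Lambda x)$, which is an isometry of $L^2$. For small $y$, let $u$ be the mild Navier--Stokes solution with $u(1)=V(1)+y$, and define
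\[
S(y)=\DD u(\Lambda^2)-V(1),\qquad M=DS(0).
\]
Then $S(0)=0$. On bounded time intervals we have
\[
\|e^{t\Delta}\PP\dv F\|_Y\le Ct^{-3/4}\|F\|,\qquad
\|e^{t\Delta}\PP\dv F\|_X\le Ct^{-1/2}\|F\|_\ell .
\]
The implicit function theorem, applied to Duhamel's formula, shows that $S$ is holomorphic near $0$ in each space.

\begin{prop}[Amplification per scale]\label{prop:amplifier}
The essential spectral radius of $M$ is at most $\Lambda^{1/2}$ on $Y$ and at most $\Lambda^{-1}$ on $X$. If $A$ is large, the spectral radius $\rho$ of $M$ on $Y$ satisfies $\rho>\Lambda^7$.
\end{prop}

\begin{proof}
Let $M_0=\DD e^{(\Lambda^2-1)\Delta}$. Since $M_0^n=e^{(1-\Lambda^{-2n})\Delta}\DD^n$, its spectral radii obey the two stated bounds.

The difference $M-M_0$ is a Duhamel integral that converges in operator norm. Its integrand is compact at interior times. Indeed, the linearized flow is smoothing, and multiplication by $V(t)$ is compact from $W^{j+1,p}$ to $W^{j,p}$ by \eqref{eq:V}. This proves the first claim.

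For the second, write the linearized vorticity as $t^{-1}f(x/\sqrt t,\tau)$ with $\tau=\log t$. On $\mathcal H_m$,
\[
\partial_\tau f=A\,\EE(\tau)f+(\Delta+\tfrac12x\cdot\nabla+1)f .
\]
The family $\EE(\tau)$ is norm-continuous and has period $2\log\Lambda$. It is conjugate by a dilation to $\beta^{-2}\EE_{\widetilde\Omega_t}$. Put $\gamma=\gamma_0/\beta^2$.

Fix $\tau$, let $Z=\EE(\tau)-\gamma$, and let $P_\pm$ be the spectral projections of $Z$ for the right and left half-planes. The projection $P_+$ has finite rank. Define
\[
H=2\gamma\int_0^\infty\Big[(e^{-sZ}P_+)^*e^{-sZ}P_+-(e^{sZ}P_-)^*e^{sZ}P_-\Big]ds .
\]
Then
\[
HZ+Z^*H=2\gamma(P_+^*P_++P_-^*P_-)\ge\gamma .
\]
Modulo compact operators, the integrand equals $-e^{-2\gamma s}I$. Hence $H+I$ is compact.

Approximate $H+I$ in norm by a self-adjoint operator of finite rank with range in $C_c^\infty$. The inequality, with $\gamma/2$ in place of $\gamma$, survives this approximation and holds for nearby $\tau$. It is also preserved by convex combinations. A partition of unity in $\tau$ therefore gives a smooth periodic self-adjoint family $F(\tau)$, with ranges in one finite-dimensional subspace of $C_c^\infty\cap\mathcal H_m$, such that
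\begin{equation}\label{eq:lyapunov}
2\Re\big\langle(F(\tau)-I)f,(\EE(\tau)-\gamma)f\big\rangle\ge\tfrac\gamma2\|f\|^2 .
\end{equation}

Let $Q=\langle(F-I)f,f\rangle$. We have
\[
-2\Re\big\langle f,(\Delta+\tfrac12x\cdot\nabla+1)f\big\rangle=2\|\nabla f\|^2-\|f\|^2 .
\]
In the terms containing $F$, all derivatives can be moved onto the range of $F$. Consequently
\[
\frac{dQ}{d\tau}\ge2\gamma AQ+\Big(\frac{\gamma A}{2}-C\Big)\|f\|^2,
\]
where $C$ does not depend on $A$.

By \eqref{eq:lyapunov}, $Q$ is positive on an eigenvector of $\EE(0)$ with $\Re\lambda>\gamma$. It is therefore positive on some $f(0)\in C_c^\infty\cap\mathcal H_m$, whose velocity lies in $H^\infty$. For large $A$ we obtain $Q(\tau)\ge e^{2\gamma A\tau}Q(0)$.

Finally, $Q\le\langle Ff,f\rangle$, and integration by parts bounds this by a constant times the squared $L^4$ norm of the velocity of $f$. Thus $\rho\ge\Lambda^{2\gamma A}$.
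\end{proof}

We fix such an $A$ from now on.

\section{Rigidity of Terms That Do Not Excite the Amplifier}
\label{sec:rigidity}

Rotation-invariant terms such as drag keep $V$ radial, so they do not excite its instability along $V$ itself. We therefore test each term along all nearby flows that converge to $V$ under rescaling. From now on, $\ell$ exceeds the order of the term under consideration by at least four.

\subsection{The stable manifold and its adjoint functional}

Choose $\kappa\in(\Lambda^{-1},1)$ so that $M$ has no spectrum on $|z|=\kappa$ in $X$. Write $X=X_s\oplus X_u$ for the inner and outer spectral subspaces. The space $X_u$ is finite-dimensional. It lies in $H^\infty$, because $M$ is smoothing and is invertible on $X_u$.

We use the stable manifold theorem in the following form~\cite{irwin}. Near $0$, the points $y$ for which $\sup_n\kappa^{-n}\|S^ny\|_X$ is small form a holomorphic graph $W$ over $X_s$, tangent to $X_s$, and
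\[
\|S^ny\|_X\le C\kappa^n\|y\|_X\qquad(y\in W).
\]
This is the implicit function theorem in the space of sequences with that weighted norm, and it does not require $S$ to be invertible. Near $0$, we have $y\in W$ if and only if $Sy\in W$.

By Proposition~\ref{prop:amplifier}, there are $\mu$ with $|\mu|=\rho$ and a nonzero $\phi_0\in Y^*$ with $\phi_0M=\mu\phi_0$. Fix $\rho'>\rho$ with $\kappa\rho'<\rho$. For $y\in W$, as operators on $Y$,
\begin{equation}\label{eq:cocycle}
DS(S^ny)-M=O(\kappa^n),\qquad D(S^n)(y)=O(\rho'^{\,n}).
\end{equation}
The second bound follows from the first in an equivalent norm for which $M$ has norm at most $\rho'$. Successive differences of $\mu^{-n}\phi_0D(S^n)(y)$ are thus $O((\kappa\rho'/\rho)^n)$. The limit $\phi(y)\in Y^*$ is holomorphic on $W$ and satisfies
\begin{equation}\label{eq:adjoint}
\phi(0)=\phi_0,\qquad \mu\,\phi(y)=\phi(Sy)\,DS(y).
\end{equation}

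\subsection{High-frequency probes}

For stream functions $e^{ik\cdot x}$ and $e^{il\cdot x}$, the quadratic part of $\NS$ has the symbol
\[
b(k,l)=\frac{(k^\perp\cdot l)(|l|^2-|k|^2)}{|k+l|^2}.
\]
For $J\subset[n]=\{1,\dots,n\}$, write $k_J=\sum_{j\in J}k_j$. We call $J$ \emph{proper} if $\emptyset\ne J\ne[n]$. Real frequencies $k_1,\dots,k_n$, with $n\ge2$, are \emph{admissible} if $k_{[n]}=0$ and $k_J\ne0$ for every proper $J$.

For proper $J$, define $a_J(\theta)$ by
\begin{equation}\label{eq:amplitudes}
a_J'=-|k_J|^2a_J+\frac12\sum_{\emptyset\ne I\subsetneq J}b(k_I,k_{J\setminus I})\,a_Ia_{J\setminus I},
\end{equation}
with $a_J(0)=1$ if $|J|=1$ and $a_J(0)=0$ otherwise. These functions decay exponentially.

A \emph{packet} with frequency $k\ne0$ and envelope $\chi\in C_c^\infty$ is a family of divergence-free fields $p$, indexed by $K\to\infty$, such that
\[
K^{-1}e^{-iKk\cdot x}p\to ik^\perp\chi\qquad\text{in every }H^j .
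\]
The \emph{standard} packet is $p=\nabla^\perp(\chi e^{iKk\cdot x})$.

\begin{lemma}[Low-frequency imprint]\label{lem:imprint}
Let $y\in Y$ be small, with all derivatives in $L^4$. Let $p_1,\dots,p_n$ be packets with admissible frequencies and envelopes $\chi_j$, and put $\chi=\prod_j\chi_j$. Then
\[
D^nS(y)[p_1,\dots,p_n]\to DS(y)\,\mathcal I\quad\text{in }X,
\]
where
\[
\mathcal I=-\sum_{J\text{ proper}}\PP\dv(\chi\,k_J^\perp\otimes k_J^\perp)\int_0^\infty a_Ja_{J^c}\,d\theta .
\]
The left side is bounded uniformly when the derivatives of $y$ are bounded. For standard packets and proper $J$, the derivative $D^{|J|}S(y)[(p_j)_{j\in J}]$ is $O(K^{-\infty})$ in $X$.
\end{lemma}

\begin{proof}
Let $U$ be the solution with $U(1)=V(1)+y$. It is bounded with all its derivatives on $[1,\Lambda^2]$. The mixed derivatives $u_J$ of the solution satisfy
\[
L_Uu_J=-\sum_{\emptyset\ne I\subsetneq J}B(u_I,u_{J\setminus I}),
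\]
with $u_{\{j\}}(1)=p_j$ and zero data for $|J|>1$.

For proper $J$, write $u_J=Ke^{iKk_J\cdot x}f_J(x,\theta)$ with $\theta=K^2(t-1)$. Let $\nabla_K=ik_J+K^{-1}\nabla$, and let $\PP_K$ be the corresponding conjugate of $\PP$. Then
\[
\partial_\theta f_J=\nabla_K^2f_J-\PP_K\nabla_K\cdot\Big(K^{-1}(U\otimes f_J+f_J\otimes U)+\sum_If_I\otimes f_{J\setminus I}\Big).
\]
For $j\ge2$, the energy estimate gives
\[
\frac d{d\theta}\|f_J\|_j^2+\|\nabla_Kf_J\|_j^2\le CK^{-2}\|f_J\|_j^2+C\sum_I\|f_I\|_j^2\|f_{J\setminus I}\|_j^2 .
\]
Splitting frequencies at $|\xi|=K|k_J|/2$ gives, for every $j'$,
\[
\|\nabla_Kf\|_j^2\ge c\|f\|_j^2-CK^{-2j'}\|f\|_{j+j'}^2 .
\]
We argue by induction on $|J|$. The first inequality bounds $f_J$ in every $H^j$ for $\theta\le K^2(\Lambda^2-1)$. The two together then give
\begin{equation}\label{eq:packetdecay}
\|f_J(\theta)\|_j\le C_{j,j'}(e^{-c\theta}+K^{-j'})\qquad\text{for all }j,j' .
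\end{equation}

As maps from $H^{j+1}$ to $H^j$, the operators $\nabla_K$ and $\PP_K$ converge to $ik_J$ and to the projection onto $k_J^\perp$. Hence $f_J\to ik_J^\perp a_J\prod_{j\in J}\chi_j$ in every Sobolev norm, locally uniformly in $\theta$.

The forcing in the equation for $u_{[n]}$ is $-K^2\PP\dv\sum_Jf_J\otimes f_{J^c}$. By \eqref{eq:packetdecay} it concentrates at $t=1$, with time integral tending to $\mathcal I$. Duhamel's formula, dominated convergence, and the strong continuity of the propagator on $X$ give the limit and the uniform bound.

For proper $J$, \eqref{eq:packetdecay} gives $u_J(\Lambda^2)=O(K^{-\infty})$ in $H^\ell$. On $|\xi|\le1$, Duhamel's formula bounds $|\widehat u_J|/|\xi|$ by the transform of the initial stream function and the time integral of the transforms of the tensors under the divergence. Each of these functions is $e^{iKk_J\cdot x}$ times a function that is $O(K^2)$ in every $H^j$. Its transform is thus $O(K^{-\infty})$ in $L^2(|\xi|\le1)$. This gives the $\dot H^{-1}$ bound.
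\end{proof}

\subsection{Rigidity of symbols}

A \emph{field} is a sequence $\mathsf x=(\mathsf x_d)_{d\ge1}$ of symmetric rational functions of $k_1,\dots,k_d\in\mathbb C^2$. A \emph{functional} is a sequence $(\mathsf f_n)_{n\ge2}$ of symmetric rational functions on the subspaces $k_{[n]}=0$. We call either object \emph{regular} if its denominators are products of factors $|k_J|^2$.

The derivative of a field or functional $\mathsf f$ along a field $\mathsf x$ is
\[
(\mathsf x\mathsf f)_n=\sum_{\emptyset\ne J\subset[n]}\mathsf x_{|J|}\big((k_j)_{j\in J}\big)\,\mathsf f_{n-|J|+1}\big(k_J,(k_j)_{j\notin J}\big).
\]
For functionals the term $J=[n]$ is omitted. This operation preserves regularity. With $[\mathsf x,\mathsf y]=\mathsf x\mathsf y-\mathsf y\mathsf x$, we have
\begin{equation}\label{eq:bracket}
\mathsf x(\mathsf y\mathsf f)-\mathsf y(\mathsf x\mathsf f)=[\mathsf x,\mathsf y]\mathsf f,
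\end{equation}
because the terms in which $\mathsf x$ and $\mathsf y$ occupy different slots of $\mathsf f$ cancel.

A library term defines a regular field $\mathsf t$ through
\[
\PP D^d\T[0]\big(\nabla^\perp e^{ik_1\cdot x},\dots,\nabla^\perp e^{ik_d\cdot x}\big)=\mathsf t_d\,\nabla^\perp e^{ik_{[d]}\cdot x}.
\]
The term is null exactly when $\mathsf t=0$. The field $\mathsf n$ of $\NS$ has $\mathsf n_1=-|k|^2$, $\mathsf n_2=b$, and no other component.

For a complex quadratic form $q$, define
\[
\mathsf s^q_n=\sum_{J\text{ proper}}q(k_J)\int_0^\infty a_Ja_{J^c}\,d\theta .
\]
Let $\mathsf q$ be the functional whose only component is $\mathsf q_2(k,-k)=2q(k)$. Equation \eqref{eq:amplitudes} is the multilinear expansion of the flow of $\mathsf n$, and $\mathsf s^q$ is the expansion of the time integral of $\mathsf q$ along that flow. Moving the initial point along the flow therefore gives
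\begin{equation}\label{eq:cohomological}
\mathsf n\mathsf s^q=-\mathsf q .
\end{equation}
This determines $\mathsf s^q_n$ recursively as a rational function. With $x_j=|k_j|^2$, the first two components are
\begin{equation}\label{eq:s3}
\mathsf s_2^q=\frac{q(k_1)}{x_1},\qquad
\mathsf s_3^q=\frac{k_1^\perp\cdot k_2}{x_1+x_2+x_3}\sum_{\rm cyclic}\frac{(x_2-x_1)\,q(k_3)}{x_3^2}.
\end{equation}

\begin{lemma}[Symbol rigidity]\label{lem:symbols}
Let $q\ne0$ have trace zero, and let $\T$ be homogeneous. If $\mathsf n(\mathsf t\mathsf s^q)$ is regular, then $\T$ is neutral.
\end{lemma}

\begin{proof}
\emph{Step 1: $\mathsf s_3^q$ has a pole on $x_1+x_2+x_3=0$.} Use the independent complex coordinates $z^\pm=k^{(1)}\pm ik^{(2)}$. Then $|k|^2=z^+z^-$ and $q=q_+(z^+)^2+q_-(z^-)^2$. Take
\[
(z_1^+,z_2^+,z_3^+)=\lambda(-5,4,1),\qquad (z_1^-,z_2^-,z_3^-)=\lambda^{-1}(1,2,-3).
\]
Here $k_1+k_2+k_3=0$, $(x_1,x_2,x_3)=(-5,8,-3)$, and $k_1^\perp\cdot k_2\ne0$. The cyclic sum in \eqref{eq:s3} equals
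\[
-\tfrac{181}{18}\,q_+\lambda^2+\tfrac{2487}{200}\,q_-\lambda^{-2},
\]
which is not identically zero.

\emph{Step 2: $\mathsf z=[\mathsf n,\mathsf t]$ vanishes.} The field $\mathsf z$ is regular and $\mathsf z_1=0$. By \eqref{eq:bracket} and \eqref{eq:cohomological},
\[
\mathsf z\mathsf s^q=\mathsf n(\mathsf t\mathsf s^q)+\mathsf t\mathsf q
\]
is regular.

Suppose that $d\ge2$ is least with $\mathsf z_d\ne0$, and take $n=d+2$. Then $(\mathsf z\mathsf s^q)_n$ consists of regular terms $\mathsf z_{d+1}\mathsf s_2^q$ and, for each pair $\{i,j\}$, the term
\[
\mathsf z_d\big((k_l)_{l\ne i,j}\big)\,\mathsf s_3^q(-k_i-k_j,k_i,k_j).
\]
This term has the additional denominator
\[
R_{ij}=|k_i|^2+|k_j|^2+|k_i+k_j|^2 .
\]
On $k_{[n]}=0$ the form $R_{ij}$ has rank four. It is therefore irreducible and divides no $|k_J|^2$ with $J$ proper. Its kernel is $\{k_i=k_j=0\}$. Since $n\ge4$, different pairs give different hypersurfaces, and the poles of different terms cannot cancel.

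The hypersurface $R_{ij}=0$ projects dominantly onto the variables $(k_l)_{l\ne i,j}$, because fixing them leaves one quadratic equation for $k_i\in\mathbb C^2$. Hence $\mathsf z_d$ does not vanish identically on it. By Step 1, the residue of $\mathsf s_3^q$ does not vanish identically on it either. By irreducibility, the product has a pole. This contradicts regularity.

\emph{Step 3: identification of $\T$.} The equation $\mathsf z_2=0$ reads
\[
2(k\cdot l)\,\mathsf t_2(k,l)+b(k,l)\big(\mathsf t_1(k+l)-\mathsf t_1(k)-\mathsf t_1(l)\big)=0 .
\]
For nonzero real orthogonal $k,l$ of different lengths, $b(k,l)\ne0$. By continuity, $\mathsf t_1$ is additive on all nonzero orthogonal pairs. It is homogeneous of degree $w$, the weight of $\T$. So for each orthonormal basis $e,e'$,
\[
\mathsf t_1(\lambda e+\lambda'e')=\lambda^w\mathsf t_1(e)+\lambda'^w\mathsf t_1(e')\qquad(\lambda\lambda'\ne0).
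\]

If $w=0$, letting $\lambda'\to0$ gives $\mathsf t_1=0$. If $w\ge1$, then $\mathsf t_1$ is a polynomial whose Hessian is diagonal in every orthonormal basis. The Hessian is then a scalar matrix, and equality of mixed third derivatives makes it constant. Since $\T$ is real,
\[
\mathsf t_1=-c_0|k|^2+ic_1k^{(1)}+ic_2k^{(2)}\qquad\text{with }c_0,c_1,c_2\in\R .
\]
Subtract the corresponding neutral term. The remaining field commutes with $\mathsf n$ and has no linear part. A lowest nonzero component $\mathsf t_d$ would satisfy $\big(|k_{[d]}|^2-\sum_j|k_j|^2\big)\mathsf t_d=0$, which is impossible for $d\ge2$.
\end{proof}

\subsection{Excitation by non-neutral terms}

\begin{thm}[Excitation]\label{thm:excitation}
If $\T$ is homogeneous and not neutral, there are arbitrarily small real $y\in W\cap H^\infty$ with
\[
\phi(y)\,\PP\T[V(1)+y]\ne0 .
\]
\end{thm}

\begin{proof}
Suppose not. Smooth points are dense in $X_s$, the space $X_u$ is smooth, and $W$ is invariant under complex conjugation. By continuity and holomorphy, the expression vanishes on all of $W$ near $0$.

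Extend $\phi$ holomorphically to a neighbourhood of $0$ in $X$, constant along $X_u$. Write $W=\{\Gamma=0\}$, where $\Gamma$ is holomorphic with values in $X_u$ and $D\Gamma(0)$ is the spectral projection. Put
\[
\mathcal R(y)=DS(y)\,\PP\T[V(1)+y].
\]
This is holomorphic from $X$ to $Y$. By \eqref{eq:adjoint}, the function $\phi(Sy)\mathcal R(y)$ vanishes on the zero set of the submersion $\Gamma\circ S$. Hadamard's lemma gives
\begin{equation}\label{eq:hadamard}
\phi(Sy)\,\mathcal R(y)=\Xi(y)\,\Gamma(Sy)
\end{equation}
for a holomorphic map $\Xi$ with values in $X_u^*$.

Choose $\chi\in C_c^\infty$ such that
\[
q(k)=-\phi_0M\,\PP\dv(\chi\,k^\perp\otimes k^\perp)
\]
is not zero. This is possible, since otherwise $\phi_0M=\mu\phi_0$ would be an $L^{4/3}$ field with zero symmetric gradient, and hence zero. The form $q$ has trace zero because $\PP\nabla\chi=0$.

Take standard packets $p_1,\dots,p_n$ with admissible frequencies. Let the first envelope be $\chi$, and let the others equal $1$ on its support. A subscript $J$ will denote the mixed derivative at $y=0$ in the directions $(p_j)_{j\in J}$.

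Differentiate \eqref{eq:hadamard} in all $n$ directions. Every factor grows at most polynomially in $K$, while $S_J=O(K^{-\infty})$ for proper $J$ by Lemma~\ref{lem:imprint}. Therefore
\begin{equation}\label{eq:differentiated}
\phi_0\mathcal R_{[n]}=\phi_1S_{[n]}+O(K^{-\infty}),
\end{equation}
where $\phi_1x=\Xi(0)D\Gamma(0)x-(D\phi(0)x)\mathcal R(0)$ defines a fixed element of $X^*$.

Let $g_J$ be the mixed derivatives of $y\mapsto\PP\T[V(1)+y]$. By the Leibniz rule,
\[
\mathcal R_{[n]}=\sum_{J\subset[n]}D^{n-|J|+1}S(0)\big[g_J,(p_j)_{j\notin J}\big].
\]
Let $w$ be the weight of $\T$. There are three kinds of terms.

\emph{Proper $J$.} The family $K^{-w}g_J$ is a packet with frequency $k_J$ and envelope $\mathsf t_{|J|}\prod_{j\in J}\chi_j$. Indeed, each factor of $V$ and each derivative of an envelope costs at least one power of $K$. By Lemma~\ref{lem:imprint}, these terms contribute $K^w((\mathsf t\mathsf s^q)_n+o(1))$ to $\phi_0\mathcal R_{[n]}$.

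\emph{$J=[n]$.} The phases cancel, so $\phi_0Mg_{[n]}$ is a polynomial in $Kk_1,\dots,Kk_n$.

\emph{$J=\emptyset$.} Apply Lemma~\ref{lem:imprint} at $y=zg_\emptyset$ for small complex $z$. By Cauchy's formula in $z$, this term converges to $D^2S(0)[g_\emptyset,\mathcal I]$.

We also have $S_{[n]}\to M\mathcal I$. The right side of \eqref{eq:differentiated}, minus the contribution of $J=\emptyset$, thus converges to a fixed linear functional of $\mathcal I$. This limit has the form $\mathsf s_n^{q'}$, with a quadratic form $q'$ independent of $n$.

Divide \eqref{eq:differentiated} by $K^w$ and let $K\to\infty$. All other terms converge, so the polynomial term converges too, and its limit is its homogeneous part of degree $w$. Admissible frequencies are dense, so we obtain the identity of rational functions
\[
\mathsf t\mathsf s^q=\mathsf p+\mathbf 1_{w=0}\,\mathsf s^{q'},
\]
where every $\mathsf p_n$ is a polynomial. By \eqref{eq:cohomological} for $q'$, the functional $\mathsf n(\mathsf t\mathsf s^q)$ is regular. Lemma~\ref{lem:symbols} then shows that $\T$ is neutral, which is a contradiction.
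\end{proof}

\section{The Sharp Gap and Finite Deletion}

\subsection{Persistence at finite energy}

Fix a homogeneous non-neutral term $\T_*$. Take a small $y$ from Theorem~\ref{thm:excitation}, and let $u^\infty$ be the solution on $t\ge1$ with $u^\infty(1)=V(1)+y$. For a time-dependent field $f$, write
\[
f^{(n)}(x,t)=\Lambda^nf(\Lambda^nx,\Lambda^{2n}t)\quad(1\le t\le\Lambda^2),\qquad f_n=f^{(n)}(\cdot,1).
\]
In the $n$th rescaled equation, a term of weight $w$ carries the factor $\Lambda^{(2-w)n}\le\Lambda^{2n}$. By parabolic smoothing and the smoothness of $y$, the fields $(u^\infty)^{(n)}$ are bounded in every $W^{j,4}$, uniformly in $n$.

\begin{lemma}[Persistent amplification]\label{lem:cone}
There are $t_0\in[1,\Lambda^2)$ and $\epsilon_0>0$ with the following property. Let
\[
L_{u^\infty}h^\infty=\PP\T_*[u^\infty],\qquad h^\infty(t_0)=0 .
\]
For every $C_*$ and every sufficiently large $n_0$, there are a neighbourhood $\mathcal O$ of $h^\infty_{n_0}$ in $Y$ and a constant $c_*>0$ such that every sequence in $Y\cap L^2$ with $z_{n_0}\in\mathcal O$ and
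\begin{equation}\label{eq:recurrence}
\|z_{n+1}-Mz_n\|_Y\le\epsilon_0\|z_n\|_Y+C_*\Lambda^{2n}\qquad(n_0\le n<n_1)
\end{equation}
satisfies $\|z_{n_1}\|\ge c_*\Lambda^{7n_1}$.
\end{lemma}

\begin{proof}
Let $\mathcal U(t,s)$ be the propagator of $L_{u^\infty}$. By \eqref{eq:adjoint}, the quantity
\[
\Phi(t)=\mu^{-n}\phi(S^ny)\,\DD^n\,\mathcal U(\Lambda^{2n},t)\,\PP\T_*[u^\infty(t)]
\]
is independent of $n$ when $\Lambda^{2n}\ge t$. It is continuous, and $\Phi(1)\ne0$. The integral of $|\Phi|$ over $[\Lambda^{2n},\Lambda^{2n+2}]$ is $O(\rho^{-n}\Lambda^{2n})$. We can therefore choose $t_0$ near $1$ with $\Psi=\int_{t_0}^\infty\Phi\,dt\ne0$.

By Duhamel's formula, $\mu^{-n}\phi(S^ny)h_n^\infty\to\Psi$. As in \eqref{eq:cocycle}, $h_n^\infty=O(\rho'^{\,n})$ in $Y$. Since $\phi(S^ny)-\phi_0=O(\kappa^n)$, we obtain
\[
\mu^{-n}\phi_0h_n^\infty\to\Psi,\qquad
h_{n+1}^\infty=Mh_n^\infty+O\big((\kappa\rho')^n+\Lambda^{2n}\big).
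\]
Let $P$ be the finite-rank spectral projection of $M$ for $|z|=\rho$. The rest of the spectrum lies in a smaller disc. It follows that, for large $n$,
\begin{equation}\label{eq:entry}
\|Ph_n^\infty\|_Y\ge c\rho^n,\qquad \|(I-P)h_n^\infty\|_Y=o(\rho^n).
\end{equation}

Choose $\Lambda^7<\rho_-<\rho_+<\rho$ and an equivalent norm $|z|=|Pz|+|(I-P)z|$ such that
\[
|MPz|\ge\rho_+|Pz|,\qquad |M(I-P)z|\le\rho_-|(I-P)z| .
\]
Consider the conditions
\begin{equation}\label{eq:cone}
|Pz_n|\ge|(I-P)z_n|,\qquad |Pz_n|\ge C'\Lambda^{2n}.
\end{equation}
If $\epsilon_0$ is small and $C'$ is large in terms of $C_*$, then \eqref{eq:recurrence} and \eqref{eq:cone} give
\[
|z_{n+1}-Mz_n|\le\tfrac12(\rho_+-\rho_-)|Pz_n| .
\]
Hence
\[
|Pz_{n+1}|\ge\tfrac12(\rho_++\rho_-)|Pz_n|\ge|(I-P)z_{n+1}| .
\]
So \eqref{eq:cone} propagates, and $|Pz_n|$ grows by at least $\Lambda^7$ at each step. By \eqref{eq:entry}, the conditions hold near $h^\infty_{n_0}$ for large $n_0$.

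Finally, $M$ maps $L^2$ boundedly into $Y$ and is invertible on $PY$. Thus $|Pz|\le C\|z\|$, which gives the $L^2$ bound.
\end{proof}

\begin{lemma}[Truncation]\label{lem:truncation}
There is an absolute constant $C_1$ such that, for large $N$, there is a Navier--Stokes solution $u^N$ on $t\ge1$ with $u^N(1)\in H^\infty$ and $\|u^N(t)\|^2\le C_1N$. Uniformly for $0\le n\le N$ and $1\le t\le\Lambda^2$,
\[
\|(u^N-u^\infty)^{(n)}\|_Y\le C2^{-N},\qquad
\|(u^N)^{(n)}\|_{W^{j,4}}\le C_j,\qquad
\|(u^N)^{(n)}\|_j\le C_j\sqrt N .
\]
\end{lemma}

\begin{proof}
Let $L\ge1$ be a Lipschitz constant for $S$ near $0$ in $Y$, and put $R=(2L)^{2N}$. Take
\[
u^N(1)=\chi(|x|/R)V(1)+y,
\]
where $\chi$ is a smooth cutoff equal to $1$ near $0$. This field is divergence-free. By \eqref{eq:V}, its squared $L^2$ norm is at most $C\log R+2\|y\|^2\le C_1N$, and its distance from $u^\infty(1)$ in $Y$ is $O(R^{-1/2})$.

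Iterating the Lipschitz bound gives the first estimate. The second follows from parabolic smoothing for $n\ge1$ and from the regularity of the datum for $n=0$. It bounds $u\otimes u$ in every $H^j$ for each rescaled solution. Duhamel's formula and the energy bound then give the third.
\end{proof}

\subsection{Classification of library terms}

\begin{thm}[Gap dichotomy]\label{thm:main}
There are absolute constants $c,C_0>0$ such that the following holds for every library term $\T$.
\begin{enumerate}
\item If $\T$ is neutral, then $G_\T(E)\le1+C_0E$ for all $E$.
\item If $\T$ is not neutral, then
\[
e^{cE}\le G_\T(E)\le e^{C_0E}\qquad\text{for all }E\ge E_0(\T).
\]
\end{enumerate}
The lower bound holds even if the response is measured only at $t=1$.
\end{thm}

\begin{proof}
The upper bounds are Proposition~\ref{prop:upper}. For the lower bound, decompose $\T=\sum_w\T_w$ by weight and discard the null components. Let $w_*$ be the largest weight for which $\T_*=\T_{w_*}$ is not neutral. Any remaining component with $w>w_*$ is neutral and not null, so it has $w\le2$ by scaling.

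Apply the two lemmas to $\T_*$. Set
\[
\lambda^2=\Lambda^{2N}-t_0,\qquad u(x,t)=\lambda u^N(\lambda x,t_0+\lambda^2t).
\]
Then $\|u(0)\|^2\le C_1N$. By scaling, the ratio of response to residual for $\T$ along $u$ on $[0,1]$ equals the ratio for
\[
\T^N=\sum_w\lambda^{w-w_*}\T_w
\]
along $u^N$ on $[t_0,\Lambda^{2N}]$.

On that interval, Lemma~\ref{lem:truncation} gives $\|\T_w[u^N]\|\le C\sqrt N$. The residual of $\T^N$ is therefore $O(\Lambda^{4N}\sqrt N)$. The response to a component with $w>w_*$ is $(t-t_0)\lambda^{w-w_*}\PP\T_w[u^N]$, and it obeys the same bound.

Let $z$ be the response to the components with $w\le w_*$. Their coefficients are at most one. By Lemma~\ref{lem:truncation}, for $1\le n<N$,
\[
\|z_{n+1}-Mz_n\|_Y\le C(\kappa^n+2^{-N})\|z_n\|_Y+C_*\Lambda^{2n},
\]
with constants independent of $n$ and $N$. Fix $n_0$ large enough for Lemma~\ref{lem:cone}, and so that $C\kappa^{n_0}<\epsilon_0/2$.

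As $N\to\infty$, the coefficients with $w<w_*$ tend to zero. By interpolation, $u^N\to u^\infty$ in every $W^{j,4}$ on $[t_0,\Lambda^{2n_0}]$. Hence $z_{n_0}\to h_{n_0}^\infty$ in $Y$, and Lemma~\ref{lem:cone} gives
\[
\|z(\Lambda^{2N})\|=\|z_N\|\ge c_*\Lambda^{7N}.
\]
For large $N$, the ratio of response to residual is thus at least $\Lambda^N$. Take $N=\lfloor E/C_1\rfloor$ and $c=(\log\Lambda)/(2C_1)$.
\end{proof}

\subsection{Complete deletion in the nonlinear model}

\begin{thm}[Exponentially small terms with a fixed effect]\label{thm:finite}
Let $\T$ be homogeneous and not neutral. Assume either that $\T$ has order at most two, or that $\T$ is linear and $\langle\T[f],f\rangle\le0$ for all divergence-free $f\in H^\infty$.

Then there is $\eta=\eta(\T)>0$ with the following property. For every large $E$, there are a datum with $\|u_0\|^2\le E$ and a coefficient $\alpha$ for which both equations in \eqref{eq:models} have classical solutions in $C([0,1];H^\ell)$, and
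\[
0<\alpha\le e^{-cE},\qquad \mathcal C\le e^{-cE},\qquad \|v(1)-u(1)\|\ge\eta .
\]
\end{thm}

\begin{proof}
Take $\T_*=\T$, of weight $w$, and put $\alpha_0=\Lambda^{-6N}$. Let $v$ solve the factual equation with coefficient $\alpha_0$ and $v(t_0)=u^N(t_0)$. The difference $z=v-u^N$ satisfies
\begin{equation}\label{eq:difference}
L_{u^N+z/2}\,z=\alpha_0\PP\T[v],\qquad z(t_0)=0 .
\end{equation}
For $n\le N$, the coefficient in the $n$th rescaled equation is at most $\Lambda^{-4N}$. Put $\epsilon_N=\Lambda^{-4N}\sqrt N$.

\emph{Regularity.} Write $f=z^{(n)}$. While $\|f\|_\ell\le1$, and for large $N$,
\begin{equation}\label{eq:energies}
\frac d{dt}\|f\|_\ell^2+\|f\|_{\ell+1}^2\le C\|f\|_\ell^2+C\epsilon_N^2,\qquad
\frac d{dt}\|f\|\le C\|f\|+C\epsilon_N .
\end{equation}
For terms of order at most two, this uses the product estimate
\[
\|\T[v^{(n)}]\|_{\ell-1}\le C(\sqrt N+\|f\|_{\ell+1}),
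\]
and the small coefficient allows the viscosity to absorb the last term. For linear dissipative terms, $\T[f]$ has a favourable sign in $H^\ell$, and $\T[(u^N)^{(n)}]$ is bounded by Lemma~\ref{lem:truncation}. The same estimates hold for Fourier truncations of the equation for $f$. They give existence and continuation as long as $\|f\|_\ell\le1$.

By Gronwall's inequality, $\|f\|_\ell\le C(\|z_n\|_\ell+\epsilon_N)$ throughout the step. For any $\Gamma_0$, interpolation gives $\|f\|_{\ell+1}^2\ge\Gamma_0\|f\|_\ell^2-C(\Gamma_0)\|f\|^2$. Taking $\Gamma_0$ large in \eqref{eq:energies} yields
\[
\|z_{n+1}\|_\ell\le\tfrac12\|z_n\|_\ell+C(\|z_n\|+\epsilon_N)\qquad(n\ge1).
\]
Also $\|z_1\|_\ell\le C\epsilon_N$.

Fix a small $\eta$, and let $N$ be large. As long as $\|z_j\|\le\eta$ for all $1\le j\le n$, these estimates show that the solution exists through step $n$, with $\|z^{(n)}\|_\ell\le C\eta<1$.

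\emph{Growth.} On those steps, \eqref{eq:difference} gives
\[
\|z_{n+1}-Mz_n\|_Y\le C(\kappa^n+2^{-N}+\eta)\|z_n\|_Y+\alpha_0C_*\Lambda^{2n}.
\]
Choose $\eta$ small and $n_0$ large, so that $z_n/\alpha_0$ satisfies \eqref{eq:recurrence} and Lemma~\ref{lem:cone} applies.

On the fixed interval $[t_0,\Lambda^{2n_0}]$ we have $\|z\|_\ell=O(\epsilon_N)$. Passing to the limit in \eqref{eq:difference} gives $z_{n_0}/\alpha_0\to h_{n_0}^\infty$ in $Y$. If $\|z_n\|\le\eta$ for all $n\le N$, Lemma~\ref{lem:cone} would give $\|z_N\|\ge c_*\Lambda^N$, which is a contradiction for large $N$. So there is a first $n_1\le N$ with $\|z_{n_1}\|>\eta$, and $n_1\to\infty$ as $N\to\infty$.

\emph{Rescaling.} The residual contribution on $[t_0,\Lambda^{2n_1}]$ is at most
\[
C\alpha_0\sqrt N\Lambda^{2N}\le\Lambda^{-3N}.
\]
Rescale this interval to $[0,1]$, with $\lambda^2=\Lambda^{2n_1}-t_0$. The energy, the $L^2$ deviation, and the residual contribution are unchanged. The coefficient becomes $\alpha=\alpha_0\lambda^{2-w}\le\Lambda^{-4N}$. Take $N=\lfloor E/C_1\rfloor$.
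\end{proof}

\section{Operational Use of the Gap Dichotomy}

\subsection{Screening thresholds and certificates}

Call a threshold $\tau$ \emph{safe} for $\T$, at energy $E$ and tolerance $\varepsilon$, if $\mathcal C<\tau$ implies $\delta<\varepsilon$ for all classical solutions of \eqref{eq:models} in $C([0,1];H^\ell)$ with $\|u_0\|^2\le E$.

\begin{cor}[Sharp screening and certification]\label{cor:screen}
Let $\T$ and $\eta$ be as in Theorem~\ref{thm:finite}, let $0<\varepsilon\le\eta$, and let $E$ be large.
\begin{enumerate}
\item The threshold $\varepsilon e^{-C_0E}$ is safe. No threshold larger than $e^{-cE}$ is safe.
\item Let $\mathcal A(E)$ be the least constant such that
\[
\sup_{0\le t\le1}\|v-u\|\le\mathcal A(E)\int_0^1\|\partial_tv-\NS(v)\|\,dt
\]
for all Navier--Stokes solutions $u$ with $\|u_0\|^2\le E$ and all divergence-free surrogates $v\in C([0,1];H^2)\cap C^1([0,1];L^2)$ with $v(0)=u_0$. Then $\eta e^{cE}\le\mathcal A(E)\le e^{C_0E}$.
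\end{enumerate}
\end{cor}

\begin{proof}
The safe threshold and the upper bound follow from \eqref{eq:gronwall} for $v-u$. For the other two claims, use the pair $u,v$ from Theorem~\ref{thm:finite}.
\end{proof}

\subsection{Common library terms}

By scaling, a homogeneous term of weight other than $1$ or $2$ is neutral only if it is null. At weights $1$ and $2$, neutrality is checked by comparing finitely many symbols. Table~\ref{tab:terms} lists some standard cases.

\begin{table}[ht]
\centering
\caption{Worst-case gaps. Theorem~\ref{thm:finite} applies to every exponential row.}
\label{tab:terms}
\begin{tabular}{llcl}
\toprule
\textbf{Mechanism} & \textbf{Term} & \textbf{Weight} & \textbf{Gap}\\
\midrule
Constant Coriolis force & $u^\perp$ & $0$ & $0$ (null)\\
Uniform drift & $\partial_1u$ & $1$ & $O(E)$\\
Rescaling of time & $\Delta u-u\cdot\nabla u$ & $2$ & $O(E)$\\
Linear drag & $-u$ & $0$ & $e^{\Theta(E)}$\\
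Eddy viscosity & $\Delta u$ or $\partial_1^2u$ & $2$ & $e^{\Theta(E)}$\\
Error in the advection coefficient & $u\cdot\nabla u$ & $2$ & $e^{\Theta(E)}$\\
Cubic drag & $-|u|^2u$ & $2$ & $e^{\Theta(E)}$\\
Hyperviscosity & $-\Delta^2u$ & $4$ & $e^{\Theta(E)}$\\
Gradient closure & $\dv\sum_j\partial_ju\otimes\partial_ju$ & $4$ & $e^{\Theta(E)}$\\
\bottomrule
\end{tabular}
\end{table}

\begin{rem}[Interpretation]
A dissipative sign gives no protection against the maximal gap. The gap also depends on how the library groups its terms. Diffusion and advection each have an exponential gap, while their Navier--Stokes combination has an at most linear one.
\end{rem}

\subsection{Limitations}

The lower bounds are worst-case statements on the whole plane. The flows that attain them span a range of length scales exponential in $E$. They do not describe typical data at a fixed grid resolution, and they do not exclude better certificates that use more of the trajectory than its energy.

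The constants $c$ and $C_0$ are not matched. The deviation in Theorem~\ref{thm:finite} is a fixed multiple of the viscosity, and we do not show that it reaches a fixed fraction of $\|u_0\|$. For terms outside the hypotheses of that theorem, our lower bound concerns only the linearized response.

\section{Conclusion}

For planar Navier--Stokes models, the worst-case gap between residual contribution and linearized deletion response has two possible sizes. It is at most linear in the squared Reynolds number for drifts, rescalings of time, and null terms. For every other polynomial term it is exponential in the squared Reynolds number, which is the largest order that the energy estimate permits.

For the usual physical closures, the same holds after complete deletion in the nonlinear equation. A screen that uses only the residual contribution and the energy must therefore retain exponentially small terms if it is to guarantee recall.

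\end{document}
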